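\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\DReg}{\textnormal{D-Reg}}
\newcommand{\parag}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Dynamic Regret for Non-stationary Linear Bandits with Changing Arm Sets and Unknown Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-stationary linear bandits the reward parameter moves, and in most applications the available arms change as well. The weighted strategy handles both, with dynamic regret $\Ot(d^{3/4}P_T^{1/4}T^{3/4})$ for dimension $d$, horizon $T$ and path length $P_T$. A recent method reaches $\Ot(d^{5/6}P_T^{1/3}T^{2/3})$ when $P_T$ is given in advance. Without that knowledge, the optimal order in $P_T$ and $T$ has been available only for a fixed arm set. This paper gives an algorithm with regret $\Ot(d\sqrt T+\min\{d^{2/3}P_T^{1/3}T^{2/3},d\sqrt{\Gamma_TT}\})$ for every oblivious sequence of arm sets, where $\Gamma_T$ counts parameter changes. It knows neither $P_T$ nor $\Gamma_T$, and the bound is minimax optimal in all four quantities up to logarithmic factors. The main tool is an \emph{auditing framework}, a black-box reduction that needs only a regret bound on nearly stationary intervals. The framework also improves the bounds for generalized linear and self-concordant bandits. Finally, we prove that obliviousness is necessary. If arm sets may react to past actions, every algorithm with sublinear stationary regret has linear regret on some parameter sequence of sublinear path length.
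\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{on-stationary} parametric bandits describe repeated decisions whose rewards depend on a hidden parameter that changes over time. In recommendation, for example, tastes drift while each visitor also brings a new list of candidate items. A useful guarantee should therefore cover a moving parameter and a changing arm set together, without asking how fast the parameter moves.

In Linear Bandits (LB), an arm $x$ in the current set $\X_t\subseteq\mathbb R^d$ has mean reward $x^\top\theta_t$. In Generalized Linear Bandits (GLB) the mean is $\mu(x^\top\theta_t)$, and Self-Concordant Bandits (SCB) are a subclass containing the logistic model. Non-stationarity is measured by the path length $P_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2$ or by the number of changes $\Gamma_T=\sum_{t<T}\mathbf 1\{\theta_{t+1}\ne\theta_t\}$.

The lower bound for drifting LB is $\Omega(d^{2/3}P_T^{1/3}T^{2/3})$~\cite{CSZ}. Wang, Zhao and Zhou~\cite{WZZ} proved $\Ot(d^{3/4}P_T^{1/4}T^{3/4})$ for the weighted strategy and asked for the minimax rate under time-varying arm sets. Hu et al.~\cite{Hu} then obtained $\Ot(d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3})$ for \emph{known} $P_T$. The usual way to remove this knowledge, a bandit-over-bandit layer~\cite{CSZ}, adds a term of order $T^{3/4}$ even when nothing changes. MASTER~\cite{WL} avoids that term and achieves $\Ot(d\sqrt T+dP_T^{1/3}T^{2/3})$, but for a \emph{fixed} arm set.

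\begin{table}[t]
\centering
\caption{Dynamic regret, omitting logarithms, stationary terms, and norm and Lipschitz constants. Here $c_\mu$ is a lower bound on the slope of $\mu$. Bounds marked $\dagger$ are tuned with $P_T$ or $\Gamma_T$, and bounds marked $\ddagger$ need a fixed arm set. Ours need neither.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
\hline
\textbf{Settings}&\textbf{Previous Work}&\textbf{Our Results}\\\hline
Drifting LB&$d^{3/4}P_T^{1/4}T^{3/4}$ \cite{WZZ}$^\dagger$;\quad $d^{5/6}P_T^{1/3}T^{2/3}$ \cite{Hu}$^\dagger$&$d^{2/3}P_T^{1/3}T^{2/3}$ [Theorem~\ref{thm:LB}]\\
&$dP_T^{1/3}T^{2/3}$ \cite{WL}$^\ddagger$&\\\hline
Piecewise LB&$d\sqrt{\Gamma_TT}$ \cite{WL}$^\ddagger$&$d\sqrt{\Gamma_TT}$ [Theorem~\ref{thm:LB}]\\\hline
Drifting GLB&$c_\mu^{-3/4}d^{3/4}P_T^{1/4}T^{3/4}$ \cite{WZZ}$^\dagger$;\quad $c_\mu^{-1}dP_T^{1/3}T^{2/3}$ \cite{WL}$^\ddagger$&$c_\mu^{-2/3}d^{2/3}P_T^{1/3}T^{2/3}$ [Theorem~\ref{thm:GLB}]\\\hline
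Drifting SCB&$c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4}$ \cite{WZZ,LO}$^\dagger$&$c_\mu^{-1/2}d^{2/3}P_T^{1/3}T^{2/3}$ [Theorem~\ref{thm:SCB}]\\\hline
Piecewise SCB&$d^{2/3}\Gamma_T^{1/3}T^{2/3}$ \cite{WZZ}$^\dagger$;\quad $c_\mu^{-1}d\sqrt{\Gamma_TT}$ \cite{WL}$^\ddagger$&$c_\mu^{-1/2}d\sqrt{\Gamma_TT}$ [Theorem~\ref{thm:SCB}]\\\hline
\end{tabular}
\end{table}

The restriction comes from how MASTER detects change. It compares current rewards with earlier optimistic estimates of the optimal value, so that value must move slowly whenever the parameter does. With changing arm sets, $\max_{x\in\X_t}x^\top\theta_t$ can jump in every round while $\theta_t$ stays constant.

\parag{Our Results.} We test a learner by letting a fresh copy of it compete \emph{over the same stretch of time}, with rounds assigned to the two at random. The optimal value cancels in the difference of their rewards. This gives a reduction (Theorem~\ref{thm:audit}) that needs neither optimism nor a slowly moving optimal value. We apply it to a UCB learner that keeps its stationary regret $\Ot(d\sqrt n)$ over $n$ rounds under drift up to $d/\sqrt n$. Table~\ref{tab} lists the resulting bounds.
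\begin{enumerate}
\item For LB with oblivious arm sets, we attain the minimax rate in $d$, $T$, $P_T$ and $\Gamma_T$ with no knowledge of the non-stationarity. To our knowledge, this is the first such algorithm with the optimal order in $T$ and $P_T$ for changing arm sets. Its dependence on $d$ improves on MASTER even for a fixed arm set.
\item For GLB and SCB, we replace $d^{3/4}P_T^{1/4}T^{3/4}$ in~\cite{WZZ,LO} by $d^{2/3}P_T^{1/3}T^{2/3}$, again without tuning.
\item For arm sets that react to the learner, we show that adaptation is impossible. In fixed dimension we determine the trade-off between stationary regret and regret under $\Gamma_T$ changes, up to logarithms.
\end{enumerate}

\section{Related Work}

\parag{Linear Bandits.} Sliding windows, weights and restarts were analyzed in~\cite{CSZ,RVC,ZZJZ}. For general arm sets their corrected bounds have order $P_T^{1/4}T^{3/4}$~\cite{ZZJZ,WZZ}. Hu et al.~\cite{Hu} treat drift as misspecification and restart the algorithm of Foster et al.~\cite{FGMZ}; their result allows adaptive arm sets. Jiang and Zhao~\cite{JZ} meet the limitation of MASTER in contextual pricing and design a detector for that model.

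\parag{Generalized Linear Bandits.} Faury et al.~\cite{FRAC} obtained order $P_T^{1/5}T^{4/5}$, which~\cite{WZZ} improved to $P_T^{1/4}T^{3/4}$. Lee and Oh~\cite{LO} reach the latter order with a one-pass update. Our estimator is a variant of the online Newton step~\cite{HAK}, which was used for stationary GLB in~\cite{Jun}. Our use of self-concordance follows~\cite{FACF}.

\parag{Unknown Non-stationarity.} Randomly scheduled multi-scale exploration goes back to~\cite{AGO,CLLW}. We take our doubling phases and scheduling probabilities from~\cite{CLLW,WL}. The closest idea to our audits is due to Zhang~\cite{Zhang}, who obtained optimal switching regret for oblivious adversarial multi-armed bandits with an unknown number of switches. There, dyadic subroutines look for local improvements over an EXP3.S learner and trigger a doubling of its learning rate. Our reduction is for stochastic rewards, and it applies to any base learner and any arm sets. For adversaries that choose \emph{losses} adaptively, obstacles to adaptation appear in~\cite{MZ,QW}. In our lower bound the parameters are fixed in advance and only availability reacts.

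\parag{Online Regression.} Keeping the covariance of recursive least squares bounded below is an old device in system identification~\cite{PPH}. Li et al.~\cite{Li} combine such a floor with a square-root bound on comparator movement to obtain the optimal factor $d^{1/3}$ for full-information exp-concave losses. Our base learner rests on these same two ideas. We let the threshold vary with time, which removes its tuning, and derive a confidence ellipsoid. For \emph{known} $P_T$, the factor $d^{2/3}$ already follows by combining~\cite{Li} with~\cite{FGMZ}; see Proposition~\ref{prop}.

\section{Linear Bandit}

This section sets up the problem, presents the algorithm with its guarantee, and then explains the reduction behind it.

\subsection{Problem Setting}

In round $t\in[T]$ the learner sees a nonempty compact set $\X_t\subseteq\mathbb R^d$, picks $X_t\in\X_t$, and observes $r_t=f_t(X_t)+\eta_t$. In this section $f_t(x)=x^\top\theta_t$. The dynamic regret is
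\[
\DReg_T=\sum_{t=1}^T\Delta_t(X_t),\qquad \Delta_t(x)=\max_{y\in\X_t}f_t(y)-f_t(x)\ge0 .
\]

\begin{assumption}\label{as:bd}
All arms have $\|x\|_2\le1$, and $\theta_t\in\Theta=\{\theta:\|\theta\|_2\le S\}$ with $S\ge1$. Given the past and $X_t$, the noise $\eta_t$ is centered and $R$-sub-Gaussian.
\end{assumption}

\begin{assumption}[Oblivious environment]\label{as:obl}
The sets $\X_t$ and reward distributions $\nu_t(\cdot\mid x)$ with means $f_t(x)$ are fixed before round one. Given the past and $X_t$, the reward has law $\nu_t(\cdot\mid X_t)$.
\end{assumption}

The sets are otherwise arbitrary and are revealed one at a time. The learner knows $T$, $S$ and $R$. For $\delta\in(0,1)$ we write $\iota=\log(4T/\delta)>1$. In formal statements, $\Ot$ hides only absolute constants and powers of $\log T$.

\begin{definition}
For an interval $I=[a,b]$ of rounds, let $P_I=\sum_{t=a}^{b-1}\|\theta_{t+1}-\theta_t\|_2$. We call $I$ \emph{$\zeta$-calm} if $P_I\sqrt{|I|}\le\zeta$.
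\end{definition}

\subsection{Algorithm and Regret Guarantee}

The algorithm consists of a base learner, ClipUCB, and a procedure, AUDIT, that runs copies of it. Within a copy, $t$ counts only that copy's own observations.

\parag{Estimator.} For a positive definite $M$, let $\operatorname{clip}(M,\Lambda)$ keep the eigenvectors of $M$ and replace each eigenvalue $\lambda$ by $\min\{\lambda,\Lambda\}$. Start from $V_0=I_d$ and $\hat\theta_1=0$, and update
\begin{equation}\label{eq:update}
\begin{gathered}
g_t=r_t-\mu(X_t^\top\hat\theta_t),\qquad \widetilde V_t=V_{t-1}+h_tX_tX_t^\top,\qquad V_t=\operatorname{clip}(\widetilde V_t,\Lambda_t),\qquad \Lambda_t=1+t/d,\\
\hat\theta_{t+1}=\operatorname*{arg\,min}_{\theta\in\Theta}\big\|\theta-\hat\theta_t-\alpha g_t\widetilde V_t^{-1}X_t\big\|_{V_t}.
\end{gathered}
\end{equation}
For LB we take $\mu(z)=z$ and $h_t=\alpha=1$. The estimator forgets only in directions that have received more than a $1/d$ share of the data.

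\parag{Upper Confidence Bounds.} ClipUCB proposes
\begin{equation}\label{eq:ucb}
X_t\in\operatorname*{arg\,max}_{x\in\X_t}\big\{x^\top\hat\theta_t+\beta\|x\|_{V_{t-1}^{-1}}\big\}.
\end{equation}

\begin{lemma}\label{lem:LB}
Let $B=\max\{S,R\}$ and $\beta=14B\iota\sqrt d$. Suppose that Assumption~\ref{as:bd} holds, $n\le T$, and $[n]$ is $Bd$-calm. With probability at least $1-\delta$, we have $\|\hat\theta_t-\theta_t\|_{V_{t-1}}\le\beta$ for all $t\le n$, and $\DReg_n\le C_0\sqrt n$ with $C_0=56Bd\iota^{3/2}$.
\end{lemma}

The proof is in Appendix~\ref{app:base}. Because of clipping, a total drift $P$ enlarges the confidence radius by about $P\sqrt{n/d}$ instead of $P\sqrt n$.

\parag{Audits.} Given the constants $C_0$ and $B$ of the base learner, set
\[
N=\lfloor\log_2T\rfloor+2,\qquad K=\lceil 2+\iota\rceil,\qquad C=2N(C_0+2B\iota),\qquad \rho_j=C\,2^{j/2}.
\]
Time is divided into \emph{phases}. A phase of order $n$ lasts at most $2^n$ rounds and has its own \emph{main copy}. For each $j\le n$, it is cut into consecutive \emph{blocks} of order $j$ and length $2^j$. Some blocks are selected for an \emph{audit}, in which a fresh copy is compared with the main copy. A copy changes state only when it is given an observation. Algorithm~\ref{alg} has the details. A phase of order $n$ cannot start before round $2^n$, so $n\le N-2$.

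\begin{algorithm}[t]
\caption{AUDIT}\label{alg}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, confidence $\delta$, base learner, constants $C_0$ and $B$
\STATE Set $n=0$
\WHILE{rounds remain}
\STATE Let $\tau$ be the next round; start a fresh main copy and set $k_0=\dots=k_n=0$
\FOR{$t=\tau,\dots,\min\{\tau+2^n-1,T\}$}
\FOR{each $j\in\{0,\dots,n\}$ such that $2^j$ divides $t-\tau$}
\STATE Close audit $j$ if it is open
\STATE With probability $q_j=2^{(j-n)/2}$, open audit $j$ with a fresh copy and $D_j=0$
\ENDFOR
\STATE Observe $\X_t$ and draw $Z_t$ uniformly from the $N$ symbols $*,0,1,\dots,N-2$
\IF{$Z_t=j$ for an open audit $j$}
\STATE Play that copy's proposal and give it $(X_t,r_t)$
\ELSE
\STATE Play the main copy's proposal; give it $(X_t,r_t)$ only if $Z_t=*$
\ENDIF
\FOR{each open audit $j$}
\STATE $D_j\leftarrow D_j+Nr_t(\mathbf 1\{Z_t=j\}-\mathbf 1\{Z_t=*\})$
\STATE If $|D_j|>2\rho_j$, raise an \emph{alarm}: close audit $j$ and increase $k_j$ by one
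\ENDFOR
\STATE If $\max_jk_j\ge K$, \emph{abort} the phase by leaving this loop
\ENDFOR
\STATE Close all audits; set $n\leftarrow0$ if the phase was aborted and $n\leftarrow n+1$ otherwise
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:LB}
Under Assumptions~\ref{as:bd} and~\ref{as:obl}, run AUDIT on the learner of Lemma~\ref{lem:LB} with $\delta=1/(5T^3)$. With probability at least $1-1/T$,
\[
\DReg_T\le\Ot\Big(Bd\sqrt T+\min\big\{(Bd)^{2/3}P_T^{1/3}T^{2/3},\ Bd\sqrt{\Gamma_TT}\big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:audit}. Each round needs one maximization~\eqref{eq:ucb} and at most one update~\eqref{eq:update}, and the memory is $O(d^2\log T)$.

For comparison, let $B=1$ and $u=d^2P_T/T$. Our drift term is $Tu^{1/3}$. Those of~\cite{WZZ}, \cite{Hu} and~\cite{WL} are $d^{1/4}Tu^{1/4}$, $d^{1/6}Tu^{1/3}$ and $d^{1/3}Tu^{1/3}$. Ours is the smallest throughout the nontrivial range $u\le1$.

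The bound is optimal by the concatenation argument of~\cite{CSZ}. On the unit ball with standard Gaussian noise and $n\ge d/2$ rounds, every policy has expected regret $\Omega(d\sqrt n)$ for some $\theta$ with $\|\theta\|_2^2=d^2/(48n)$~\cite[Theorem~24.2]{LS}. Choose such parameters successively on $m\le T/d^2$ segments of length $\lfloor T/m\rfloor$. This forces regret $\Omega(d\sqrt{mT})$ with $\Gamma_T\le m-1$ and $P_T\le(m-1)d\sqrt{m/T}$. For a path budget $P\le T/d^2$ and $T\ge d^2$, the choice $m=\max\{1,\lfloor(P^2T/d^2)^{1/3}\rfloor\}$ gives $\Omega(d\sqrt T+d^{2/3}P^{1/3}T^{2/3})$.

\subsection{Auditing Framework}

The analysis of AUDIT uses no linear structure.

\begin{theorem}\label{thm:audit}
Consider any bandit problem satisfying Assumption~\ref{as:obl}, with $|f_t|\le B$ and $B$-sub-Gaussian noise. Fix a family of intervals, called calm, that contains all single rounds and is closed under taking subintervals. Suppose that for every calm $I$ and every fixed $U\subseteq I$, a fresh base learner run only on the rounds in $U$ satisfies
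\begin{equation}\label{eq:base}
\Pr\Big[\sum_{t\in U}\Delta_t(X_t)\le C_0\sqrt{|U|}\Big]\ge1-\delta .
\end{equation}
If $[T]$ can be partitioned into $m$ calm intervals, then with probability at least $1-5T^2\delta$, AUDIT satisfies
\[
\DReg_T\le50KN^2C\sqrt{mT}=O\big(\iota^4(C_0+B\iota)\sqrt{mT}\big).
\]
The algorithm knows neither $m$ nor the family.
\end{theorem}

\begin{proof}[Proof Sketch]
The main copy learns only when $Z_t=*$, so its proposals do not depend on which blocks are audited. We can therefore label a block \emph{loud} if an audit of it would raise an alarm, and toss the selection coins afterwards.

In a calm phase of order $n$, the main copy has regret at most $\rho_n$, and each loud block of order $j$ accounts for more than $\rho_j$ of it. There are thus at most $1/q_j$ such blocks, and fewer than $K$ are selected. So calm phases are not aborted.

Conversely, a phase survives only $O(K/q_j)$ loud blocks of order $j$. On a calm block that is not loud, the main copy has regret at most $4\rho_j$. We split each loud calm block in half and recurse, at a cost of $O(\rho_j)$ per split. Each order then contributes $O(K\rho_j/q_j)=O(K\rho_n)$. The audits themselves are cheap because each is closed once it falls behind. Appendix~\ref{app:audit} gives the full proof.
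\end{proof}

Theorem~\ref{thm:LB} follows by bounding $m$ with the usual greedy partition, as in~\cite{CLLW,WL}.

\begin{lemma}\label{lem:part}
For every $\zeta>0$, the horizon can be partitioned into $m\le1+\min\{\Gamma_T,(2T)^{1/3}(P_T/\zeta)^{2/3}\}$ intervals that are $\zeta$-calm.
\end{lemma}

\section{Generalized Linear Bandit}

For nonlinear rewards, only the parameters of the base learner change.

\subsection{Problem Setting}

Now $f_t(x)=\mu(x^\top\theta_t)$ for a known function $\mu$. Assumptions~\ref{as:bd} and~\ref{as:obl} remain in force throughout this section, together with the following.

\begin{assumption}\label{as:link}
The function $\mu$ is continuously differentiable, and $0<c_\mu\le\mu'\le k_\mu$ on $[-S,S]$.
\end{assumption}

\subsection{Algorithm and Regret Guarantee}

\parag{Estimator.} Subtract $\mu(0)$ from $\mu$ and from all rewards, so that $|f_t|\le B:=\max\{k_\mu S,R\}$. Use~\eqref{eq:update} with $h_t=1$ and $\alpha=1/c_\mu$.

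\parag{Upper Confidence Bounds.} Since $\mu$ is increasing, we keep the rule~\eqref{eq:ucb}.

\begin{lemma}\label{lem:GLB}
Let $\beta=14B\iota\sqrt d/c_\mu$. If $n\le T$ and $[n]$ is $(Bd/c_\mu)$-calm, then the conclusions of Lemma~\ref{lem:LB} hold with $C_0=56(k_\mu/c_\mu)Bd\iota^{3/2}$.
\end{lemma}

\begin{theorem}\label{thm:GLB}
Run AUDIT on this learner with $\delta=1/(5T^3)$. With probability at least $1-1/T$,
\[
\DReg_T\le\Ot\Big(\frac{k_\mu}{c_\mu}Bd\sqrt T+\min\Big\{\frac{k_\mu}{c_\mu^{2/3}}(Bd)^{2/3}P_T^{1/3}T^{2/3},\ \frac{k_\mu}{c_\mu}Bd\sqrt{\Gamma_TT}\Big\}\Big).
\]
\end{theorem}

Relative to~\cite[Theorem~2]{WZZ}, the drift term has smaller powers of $T$, $d$ and $1/c_\mu$.

\subsection{Self-Concordant Bandits}

The dependence on $c_\mu$ improves under one more condition.

\begin{assumption}\label{as:sc}
Rewards lie in $[0,1]$, and the variance of $\nu_t(\cdot\mid x)$ is at most $\mu'(x^\top\theta_t)$. On $[-S,S]$ we have $0\le\mu\le1$ and $|\mu''|\le\mu'$.
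\end{assumption}

This covers logistic bandits and, after rescaling the rewards, the SCB model of~\cite{WZZ}. It implies $c_\mu\le1/(2S)<1$.

\parag{Algorithm.} Use~\eqref{eq:update} and~\eqref{eq:ucb} with $h_t=\max\{c_\mu,g_t^2\}$ and $\alpha=6S$. Rewards are not shifted, and AUDIT uses $B=1$.

\begin{lemma}\label{lem:SCB}
Suppose Assumption~\ref{as:sc} holds, and let $\beta=26S\sqrt{d\iota}$. If $n\le T$ and $[n]$ is $Sd$-calm, then the conclusions of Lemma~\ref{lem:LB} hold with $C_0=104k_\mu Sd\iota/\sqrt{c_\mu}$.
\end{lemma}

\begin{theorem}\label{thm:SCB}
Under Assumption~\ref{as:sc}, run AUDIT on this learner with $\delta=1/(5T^3)$. With probability at least $1-1/T$,
\[
\DReg_T\le\Ot\Big(\Big(1+\frac{k_\mu}{\sqrt{c_\mu}}\Big)\Big(Sd\sqrt T+\min\big\{(Sd)^{2/3}P_T^{1/3}T^{2/3},\ Sd\sqrt{\Gamma_TT}\big\}\Big)\Big).
\]
\end{theorem}

The piecewise-stationary bound stated in~\cite[Theorem~4]{WZZ} has order $T^{2/3}$ but does not involve $c_\mu$. For constant $S$ and $k_\mu$, ours is smaller once $T\gtrsim d^2\Gamma_T/c_\mu^3$.

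\section{Adaptive Arm Sets}

This section shows that Theorem~\ref{thm:LB} cannot be extended to arm sets that react to the learner.

\subsection{Problem Setting}

We return to LB, with $S=1$ and $|r_t|\le1$. The parameters are still fixed in advance, but $\X_t$ may depend on earlier actions and rewards, as in~\cite{Hu}. Our hard instance has a single item that sells out after one pull and is restocked periodically.

\subsection{Lower Bound and Regret Guarantee}

\begin{theorem}\label{thm:lower}
Let $d=1$ and $1\le Q\le T/9$. There is a deterministic rule for the arm sets, which may be disclosed to the learner, with the following property. Suppose an algorithm has $\E[\DReg_T]\le Q$ when $\theta_t\equiv-1/4$. Then for every integer $1\le k\le8Q$ there is a fixed parameter sequence with $\Gamma_T\le2k$ and $P_T\le3k/2$ on which
\[
\E[\DReg_T]\ge\frac{kT}{144\,Q}.
\]
\end{theorem}

Taking $k=\lfloor8Q\rfloor$ gives regret at least $T/21$ with $P_T\le12Q$. Hence no algorithm has $o(T)$ regret whenever $P_T=o(T)$. Even a bandit-over-bandit bound of order $(1+P_T)^{1/4}T^{3/4}$ is impossible in this model.

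The matching upper bound is a direct combination of existing tools~\cite{FGMZ,HS,Li}, recorded here for completeness.

\begin{proposition}\label{prop}
For adaptive arm sets the following hold.
\begin{enumerate}
\item For every $Q\ge d\sqrt T$, some algorithm that does not know $\Gamma_T$ has expected regret $\Ot(Q+d^2\Gamma_TT/Q)$.
\item Given $P\ge P_T$, some algorithm has expected regret $\Ot(d\sqrt T+d^{2/3}P^{1/3}T^{2/3})$.
\end{enumerate}
\end{proposition}

Thus, in fixed dimension, stationary regret $Q$ costs $T/Q$ per change, up to logarithms. Oblivious and adaptive arm sets have the same minimax rate when the budget is known, and they differ only when it is unknown. Both proofs are in Appendix~\ref{app:adaptive}.

\section{Conclusion}

For linear bandits with oblivious arm sets, the minimax dynamic regret is attainable without knowing how the parameter moves. For adaptive arm sets it is not.

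Several questions remain. Our algorithm restarts, so the question in~\cite{WZZ} of whether an adaptive discount factor alone can be optimal is still open. We have not treated the MDP models of that paper, and we do not claim that the dependence on $c_\mu$ is optimal. The constants and logarithmic factors have not been optimized; the latter is $\log^{11/2}T$ in Theorem~\ref{thm:LB}.

\appendices

\section{Analysis of ClipUCB}\label{app:base}

We first prove two deterministic lemmas and then control the noise in each model.

\subsection{Potential and Estimation Error}

Assume $h_t\in[\underline h,1]$ with $\underline h>0$. By induction, $I_d\preceq V_t\preceq\Lambda_tI_d$ and $V_t\preceq\widetilde V_t$.

\begin{lemma}[Clipped potential lemma]\label{lem:pot}
For $n\le T$, we have $\sum_{t=1}^nh_t\|X_t\|^2_{V_{t-1}^{-1}}\le4d\log(1+n/d)\le4d\iota$.
\end{lemma}

\begin{proof}
Let $u_t=\operatorname{tr}(\widetilde V_t-V_t)\ge0$. Applying $\log y\le y-1$ to each clipped eigenvalue gives $\log\det\widetilde V_t-\log\det V_t\le u_t/\Lambda_t$. Moreover,
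\[
\sum_{s\le t}u_s=d+\sum_{s\le t}h_s\|X_s\|_2^2-\operatorname{tr}V_t\le t .
\]
Since $1/\Lambda_t$ decreases, summation by parts gives $\sum_{t\le n}u_t/\Lambda_t\le\sum_{t\le n}1/\Lambda_t\le d\log(1+n/d)$. Therefore
\[
\sum_{t=1}^n\log\big(1+h_t\|X_t\|^2_{V_{t-1}^{-1}}\big)=\sum_{t=1}^n\log\frac{\det\widetilde V_t}{\det V_{t-1}}\le\log\det V_n+\sum_{t=1}^n\frac{u_t}{\Lambda_t}\le2d\log(1+n/d).
\]
The claim follows from $y\le2\log(1+y)$ on $[0,1]$.
\end{proof}

Define
\[
z_t=X_t^\top(\hat\theta_t-\theta_t),\qquad Y_t=h_tz_t^2+2\alpha g_tz_t,\qquad \xi_t=Y_t+\alpha^2g_t^2\|X_t\|^2_{V_{t-1}^{-1}} .
\]

\begin{lemma}\label{lem:err}
Let $n\le T$ and let $[n]$ be $\zeta$-calm. Suppose $\sum_{s\le t}\xi_s\le\Xi$ for all $0\le t\le n$, and $\beta\ge3S+\sqrt\Xi+3\zeta/\sqrt d$. Then $\|\hat\theta_t-\theta_t\|_{V_{t-1}}\le\beta$ for all $t\le n$, and $\DReg_n\le4k_\mu\beta\sqrt{d\iota n/\underline h}$.
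\end{lemma}

\begin{proof}
Let $\Phi_t=\|\hat\theta_t-\theta_t\|^2_{V_{t-1}}$ and $\Phi^*=\max_{t\le n}\Phi_t$. If $n\le d$, then $\Lambda_n\le2$ and $\sqrt{\Phi^*}\le2\sqrt2S\le\beta$.

Now let $n>d$, so that $\Lambda_n\le2n/d$. Projection onto $\Theta$ does not increase the $V_t$-distance to $\theta_t$, and $V_t,V_{t-1}\preceq\widetilde V_t$. Hence
\[
\|\hat\theta_{t+1}-\theta_t\|^2_{V_t}\le\|\hat\theta_t-\theta_t+\alpha g_t\widetilde V_t^{-1}X_t\|^2_{\widetilde V_t}=\Phi_t+Y_t+\alpha^2g_t^2\|X_t\|^2_{\widetilde V_t^{-1}}\le\Phi_t+\xi_t .
\]
Use $\|u\|^2-\|v\|^2\le2\|u\|\|u-v\|$ in the $V_t$-norm to get, for $t<n$,
\[
\Phi_{t+1}\le\Phi_t+\xi_t+2\sqrt{\Phi^*\Lambda_n}\,\|\theta_{t+1}-\theta_t\|_2 .
\]
Summing from $\Phi_1\le S^2$ yields $\Phi^*\le S^2+\Xi+2\sqrt{\Phi^*\Lambda_n}P_{[n]}$. Solving this inequality gives
\[
\sqrt{\Phi^*}\le S+\sqrt\Xi+2\sqrt{2n/d}\,P_{[n]}\le S+\sqrt\Xi+3\zeta/\sqrt d\le\beta .
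\]

In either case, \eqref{eq:ucb} implies for every $x\in\X_t$ that
\[
x^\top\theta_t\le X_t^\top\hat\theta_t+\beta\|X_t\|_{V_{t-1}^{-1}}\le X_t^\top\theta_t+2\beta\|X_t\|_{V_{t-1}^{-1}}.
\]
So $\Delta_t(X_t)\le2k_\mu\beta\|X_t\|_{V_{t-1}^{-1}}$. Cauchy--Schwarz and Lemma~\ref{lem:pot} give the regret bound.
\end{proof}

Below, $\E_t$ conditions on the past and on $X_t$. Put $\kappa_t=\int_0^1\mu'(X_t^\top\theta_t+vz_t)\,dv\in[c_\mu,k_\mu]$. Then $g_t=\eta_t-\kappa_tz_t$ and $|z_t|\le2S$. Both $z_t$ and $\kappa_t$ are constant under $\E_t$.

\subsection{Proof of Lemmas~\ref{lem:LB} and~\ref{lem:GLB}}

\begin{proof}
Lemma~\ref{lem:LB} is the case $c_\mu=k_\mu=1$ of Lemma~\ref{lem:GLB}. With $h_t=1$ and $\alpha=1/c_\mu$,
\[
Y_t\le2z_t\eta_t/c_\mu-z_t^2 .
\]
Since $\eta_t$ is $B$-sub-Gaussian, $\E_te^{\lambda Y_t}\le1$ for $\lambda=c_\mu^2/(2B^2)$. By Lemma~\ref{lem:conc}(a), all prefix sums of $Y_t$ are at most $2B^2\iota/c_\mu^2$, except with probability $e^{-\iota}$.

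Except with probability $2Te^{-\iota}$, we also have $\eta_t^2\le2B^2\iota$ for all $t$. Then $g_t^2\le4B^2\iota+8B^2\le12B^2\iota$. The total failure probability is at most $\delta$. By Lemma~\ref{lem:pot}, we may take $\Xi=50B^2d\iota^2/c_\mu^2$.

Since $S\le B/c_\mu$ and $\zeta=Bd/c_\mu$, we have $3S+\sqrt\Xi+3\zeta/\sqrt d\le14B\iota\sqrt d/c_\mu$. Apply Lemma~\ref{lem:err} with $\underline h=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:SCB}}

\begin{proof}
Here $|g_t|\le1$, $|\kappa_tz_t|\le1$ and $h_t\in[c_\mu,1]$. From $|(\log\mu')'|\le1$ we obtain
\[
\kappa_t\ge\mu'(X_t^\top\theta_t)\int_0^1e^{-v|z_t|}dv\ge\frac{\mu'(X_t^\top\theta_t)}{1+|z_t|}\ge\frac{\mu'(X_t^\top\theta_t)}{3S}.
\]
Thus $\E_tg_t^2\le3S\kappa_t+\kappa_t^2z_t^2\le5S\kappa_t$, and $\E_th_t^2\le\E_th_t\le c_\mu+5S\kappa_t\le6S\kappa_t$. With $\alpha=6S$, it follows that $|Y_t|\le28S^2$ and
\[
\E_tY_t\le-6S\kappa_tz_t^2,\qquad \E_tY_t^2\le2z_t^4\,\E_th_t^2+8\alpha^2z_t^2\,\E_tg_t^2\le1488S^3\kappa_tz_t^2 .
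\]
Take $\lambda=1/(250S^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E_te^{\lambda Y_t}\le1$. By Lemma~\ref{lem:conc}(a), all prefix sums of $Y_t$ are at most $250S^2\iota$ with probability at least $1-\delta$.

Since $g_t^2\le h_t$, Lemma~\ref{lem:pot} bounds the remaining part of $\sum_t\xi_t$ by $144S^2d\iota$. Apply Lemma~\ref{lem:err} with $\Xi=400S^2d\iota$, $\zeta=Sd$ and $\underline h=c_\mu$.
\end{proof}

\section{Analysis of AUDIT}\label{app:audit}

Fix a partition $I_1,\dots,I_m$ of $[T]$ into calm intervals. We analyze one phase and then sum over phases.

\subsection{A Single Phase}

\begin{lemma}\label{lem:phase}
Condition on a history after which a phase of order $n$ starts at round $\tau$. Let $E=[\tau,e]$ be the rounds that it actually plays. With probability at least $1-5T\delta$, both of the following hold.
\begin{enumerate}
\item If the phase is aborted, then $E$ is not calm.
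\item $\sum_{t\in E}\Delta_t(X_t)\le28NC\sum_{i=1}^m\sqrt{|I_i\cap E|}+10KN^2\rho_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=[\tau,\min\{\tau+2^n-1,T\}]$, and truncate blocks at $T$. We will use $\rho_j/q_j=\rho_n$ and $0\le\Delta_t\le2B\le\rho_0$.

\parag{Decoupling.} Consider the following virtual experiment. Draw all $Z_t$ for $t\in W$. Run a main copy on all of $W$, and a separate fresh copy on every block $J$ of every order. Each copy proposes an arm in every round of its interval. The main copy receives a reward $r_t^*$ for its proposal when $Z_t=*$. The copy of a block $J$ of order $j$ receives a reward $r_t^J$ for its proposal when $Z_t=j$. Rewards are drawn from $\nu_t$, and no copy is stopped early.

Let $\mathcal G$ be the $\sigma$-field of this experiment. Independently of $\mathcal G$, draw independent coins $\omega_J\sim\mathrm{Bernoulli}(q_j)$, one per block.

The real phase can be generated from these variables. Audit $J$ when $\omega_J=1$, and use the virtual reward whenever the algorithm gives an observation to a copy. The algorithm never uses the rewards of other rounds. Every running copy therefore agrees with its virtual version, and by Assumption~\ref{as:obl} the phase has the correct law.

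Let $a_t$ and $b_t^J$ be the gaps $\Delta_t$ of the virtual proposals of the main copy and of the copy of $J$. Write $a(I)$ and $b^J(I)$ for their sums over $I$. For a prefix $I$ of a block $J$ of order $j$, put
\[
D_J(I)=N\sum_{t\in I}\big(\mathbf 1\{Z_t=j\}r_t^J-\mathbf 1\{Z_t=*\}r_t^*\big).
\]
Call $J$ \emph{loud} if $|D_J(I)|>2\rho_j$ for some prefix $I$. Its \emph{crossing time} is the last round of the shortest such prefix. These notions are $\mathcal G$-measurable. A block raises an alarm exactly when it is loud, $\omega_J=1$, and its crossing time is in $E$.

\parag{Events for the Virtual Experiment.} Let $W^\circ$ be the longest calm prefix of $W$. We require the following, for every block $J$ with order $j$.
\begin{itemize}
\item[(G1)] $a(W^\circ)\le\rho_n$, and $b^J(I)\le\rho_j$ for every calm prefix $I$ of $J$.
\item[(G2)] $|D_J(I)-a(I)+b^J(I)|\le\rho_j$ for every prefix $I$ of $J$.
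\end{itemize}

For (G1), condition on $(Z_t)$ and apply~\eqref{eq:base} to $U=\{t\in W^\circ:Z_t=*\}$. This gives $\sum_{t\in U}a_t\le C_02^{n/2}$, except with probability $\delta$. Next, $Z_t$ is independent of the virtual past and of the proposals in round $t$. Lemma~\ref{lem:conc}(c), applied to $\mathbf 1\{Z_t=*\}a_t/(2B)$, therefore gives
\[
a(W^\circ)\le2N\sum_{t\in U}a_t+4NB\iota
\]
except with probability $e^{-\iota}$. Together these show $a(W^\circ)\le\rho_n$. The same argument applies to the longest calm prefix of each block. Shorter prefixes follow because gaps are nonnegative.

For (G2), the increment of $D_J$ in round $t$ has conditional mean $a_t-b_t^J$. Given also $Z_t$, its mean lies in $[-NB,NB]$ and its noise is $NB$-sub-Gaussian. By Hoeffding's lemma, the centered increment is $\sqrt2NB$-sub-Gaussian. Lemma~\ref{lem:conc}(d) bounds all prefix deviations by $2NB\sqrt{2^j\iota}\le\rho_j$, except with probability $2e^{-\iota}$.

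There are at most $2^{n+1}\le2T$ copies. So (G1) and (G2) hold except with probability $2T(\delta+3e^{-\iota})$.

\parag{Events for the Coins.} Condition on an outcome of the virtual experiment satisfying (G1) and (G2). Let $\mathcal A_j$ be the set of loud blocks of order $j$ whose crossing time is in $W^\circ$.

Take $J\in\mathcal A_j$, and let $I$ be its prefix ending at the crossing time. Then $I\subseteq W^\circ$ is calm, so $D_J(I)\ge-b^J(I)-\rho_j\ge-2\rho_j$. The crossing must therefore be upward, and (G2) gives $a(I)>\rho_j$. These prefixes are disjoint, so
\[
|\mathcal A_j|\le a(W^\circ)/\rho_j\le1/q_j .
\]
Call a block \emph{selected} if $\omega_J=1$, and let $M_j=\lceil4K/q_j\rceil$. For each $j\le n$ we require the following.
\begin{itemize}
\item[(G3)] Fewer than $K$ blocks in $\mathcal A_j$ are selected.
\item[(G4)] If there are at least $M_j$ loud blocks of order $j$, then at least $K$ of the first $M_j$ are selected.
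\item[(G5)] At most $K/q_j$ blocks of order $j$ are selected.
\end{itemize}
Given $\mathcal G$, each count is binomial. The three means are at most $1$, at least $4K$, and at most $q_j2^{n-j}=1/q_j$, respectively. Since $K\ge2+\iota$, Lemma~\ref{lem:conc}(b) and (c) show that each requirement fails with probability at most $e^{-\iota}$.

Since $n+1\le T$, the total failure probability of (G1)--(G5) is at most $2T\delta+9Te^{-\iota}\le5T\delta$. Assume from now on that all five hold.

\parag{Calm Phases Are Not Aborted.} If $E$ is calm, then $E\subseteq W^\circ$. Every alarm of order $j$ then comes from a selected block in $\mathcal A_j$. By (G3), no counter reaches $K$. This proves the first claim.

\parag{Regret of the Main Copy.} Let $E^-=E\setminus\{e\}$. No block contained in $E^-$ is truncated. At most $4K/q_j$ loud blocks of order $j$ lie in $E^-$. Otherwise the first $M_j$ would lie there, and by (G4) the phase would have been aborted before round $e$.

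We claim that every calm block $J\subseteq E^-$ of order $j$ satisfies
\begin{equation}\label{eq:tree}
a(J)\le4\rho_j+2\sum_{J'\subseteq J,\ J'\text{ loud}}\rho_{\operatorname{order}(J')}.
\end{equation}
For $j=0$ this follows from $a(J)\le2B$. If $J$ is not loud, then (G1) and (G2) give $a(J)\le D_J(J)+b^J(J)+\rho_j\le4\rho_j$. If $J$ is loud and $j\ge1$, apply induction to its two halves, which are calm. Their leading terms sum to $8\rho_{j-1}\le4\rho_j+2\rho_j$, and the term $J'=J$ supplies the extra $2\rho_j$. This proves~\eqref{eq:tree}.

Each interval $I_i\cap E^-$ is a disjoint union of blocks, with at most two of each order. These blocks are calm, and their values $\rho_j$ sum to at most
\[
\frac{2C\sqrt{|I_i\cap E|}}{1-2^{-1/2}}\le7C\sqrt{|I_i\cap E|}.
\]
Sum~\eqref{eq:tree} over these blocks and over $i$. Each loud block in $E^-$ is counted at most once, so
\begin{equation}\label{eq:main}
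a(E)\le2B+28C\sum_i\sqrt{|I_i\cap E|}+2\sum_{j=0}^n\frac{4K}{q_j}\rho_j\le28C\sum_i\sqrt{|I_i\cap E|}+8KN\rho_n .
\end{equation}
The last step uses $n+1\le N-1$ and $2B\le\rho_n$.

\parag{Regret of the Audits.} Suppose the audit of a block $J$ of order $j$ is open during the prefix $I\subseteq E$. Before the last round of $I$ we have $|D_J|\le2\rho_j$. By (G2),
\[
b^J(I)\le a(I)+3\rho_j+2B\le a(I)+4\rho_j .
\]
Audits of one order are disjoint. By (G5), their proposals have total gap at most $a(E)+4K\rho_n$.

Every played arm is proposed by the main copy or by an open audit. Hence
\[
\sum_{t\in E}\Delta_t(X_t)\le a(E)+(n+1)\big(a(E)+4K\rho_n\big)\le Na(E)+4KN\rho_n .
\]
Substituting~\eqref{eq:main} and using $N\ge2$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:audit}}

\begin{proof}
By a union bound over starting rounds, Lemma~\ref{lem:phase} holds for all phases with probability at least $1-5T^2\delta$. An aborted phase is not calm, so it contains two consecutive rounds from different $I_i$. Phases are disjoint, so at most $m-1$ are aborted.

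Cut time into \emph{epochs} after each abort. There are at most $m$ epochs, each with at most $N-1$ phases. If an epoch has length $\ell$ and its last phase has order $n$, then $2^n\le\ell$. Thus $\sum_{n'\le n}\rho_{n'}\le4C\sqrt\ell$. By Cauchy--Schwarz, the values $\rho_n$ of all phases sum to at most $4C\sqrt{mT}$.

The nonempty sets $I_i\cap E$, over all $i$ and all phases $E$, partition $[T]$ into at most $m+m(N-1)=mN$ intervals. The square roots of their lengths sum to at most $\sqrt{mNT}$. Since $K\ge3$,
\[
\DReg_T\le\big(28N^{3/2}+40KN^2\big)C\sqrt{mT}\le50KN^2C\sqrt{mT}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:part}}

\begin{proof}
Choose $I_1,\dots,I_m$ from left to right, each $\zeta$-calm and as long as possible. For $i<m$, let $I_i^+$ be $I_i$ together with the next round. Maximality gives $P_{I_i^+}>\zeta/\sqrt{2|I_i|}$. Different $I_i^+$ share no parameter increment, so $m-1\le\Gamma_T$. By Jensen's inequality,
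\[
P_T\ge\zeta\sum_{i<m}(2|I_i|)^{-1/2}\ge\zeta(m-1)^{3/2}/\sqrt{2T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:LB}, \ref{thm:GLB} and~\ref{thm:SCB}}

\begin{proof}
Take $\zeta=Bd$, $\zeta=Bd/c_\mu$ and $\zeta=Sd$, respectively. The $\zeta$-calm intervals include all single rounds and are closed under taking subintervals. If $I$ is $\zeta$-calm and $U\subseteq I$, then $(\theta_t)_{t\in U}$ has at most $|I|$ terms and path length at most $P_I$. It is therefore $\zeta$-calm after relabeling.

Lemmas~\ref{lem:LB}, \ref{lem:GLB} and~\ref{lem:SCB} now give~\eqref{eq:base}. Theorem~\ref{thm:audit} and Lemma~\ref{lem:part} show that, with probability at least $1-1/T$,
\[
\DReg_T=O\Big(\iota^4(C_0+B\iota)\Big(\sqrt T+\min\big\{\zeta^{-1/3}P_T^{1/3}T^{2/3},\sqrt{\Gamma_TT}\big\}\Big)\Big).
\]
Substituting $C_0$, $B$ and $\zeta$ gives the three bounds.
\end{proof}

\section{Analysis of Adaptive Arm Sets}\label{app:adaptive}

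\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $M=\lceil8Q\rceil\le9Q\le T$ and $\ell=\lfloor T/M\rfloor\ge T/(18Q)$. Divide the first $M\ell$ rounds into $M$ periods of length $\ell$. In each period the arm set is $\{0,1\}$ until arm $1$ has been pulled once, and $\{0\}$ afterwards. In the leftover rounds it is $\{0\}$. Arm $x$ returns $r\in\{-1,1\}$ with probability $(1+rx\theta_t)/2$.

Let $p_i$ be the probability of pulling arm $1$ in period $i$ when $\theta_t\equiv-1/4$. The expected regret is then $\frac14\sum_ip_i\le Q$, so $\sum_ip_i\le M/2$. Let $\mathcal K$ consist of $k$ periods with the smallest $p_i$. Then $\sum_{i\in\mathcal K}(1-p_i)\ge k/2$.

Draw independent uniform signs $\sigma_i$ for $i\in\mathcal K$. Set $\theta_t=-1/4+3\sigma_i/4$ in period $i\in\mathcal K$, and $\theta_t=-1/4$ elsewhere. Every such sequence has $|\theta_t|\le1$, $\Gamma_T\le2k$ and $P_T\le3k/2$.

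Fix a possible transcript of actions and rewards. Its probability given $\sigma$ is a product of action probabilities, which do not involve $\sigma$, and reward probabilities. The sign $\sigma_i$ enters at most one factor, and that factor is affine in $\sigma_i$. Averaging over $\sigma_i$ replaces the factor by its stationary value. If arm $1$ is not pulled in period $i$, then $\sigma_i$ enters no factor. Summing over these transcripts gives
\[
\Pr[\sigma_i=1\text{ and arm $1$ is not pulled in period $i$}]=(1-p_i)/2 .
\]
On this event, arm $1$ has mean $1/2$ and is available throughout the period, so the period has regret $\ell/2$. The expected regret, averaged over $\sigma$, is therefore at least
\[
\sum_{i\in\mathcal K}\frac{(1-p_i)\ell}{4}\ge\frac{k\ell}{8}\ge\frac{kT}{144Q}.
\]
Some fixed $\sigma$ attains at least this average.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

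We use two full-information results. Consider exp-concave losses $L_t$ on a compact convex subset of $\mathbb R^d$, with constant diameter, gradient bound and exp-concavity parameter. There are online algorithms that guarantee $\sum_t(L_t(\hat\theta_t)-L_t(\theta_t))\le\mathcal R$ for every loss sequence and every comparator sequence, where
\begin{itemize}
\item $\mathcal R=\Ot(d(1+\Gamma_T))$, by summing the interval regret bound of~\cite{HS} over the stationary segments;
\item $\mathcal R=\Ot(d+d^{1/3}T^{1/3}P_T^{2/3})$, by~\cite{Li}.
\end{itemize}
These results are used only here.

\begin{proof}
Run either algorithm on $L_t(\theta)=(X_t^\top\theta-r_t)^2$ over the unit ball. These losses are $1/8$-exp-concave and have gradient norm at most $4$.

Following~\cite{FGMZ}, draw $X_t$ from a distribution on $\X_t$ that maximizes $\bar x^\top\hat\theta_t+\gamma^{-1}\log\det\Sigma$. Here $\gamma>0$ is a parameter, $\bar x$ is the mean, and $\Sigma$ is the covariance, restricted to the directions of the affine hull of $\X_t$. Moving a small mass to any $x\in\X_t$ cannot improve the objective, so
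\[
(x-\bar x)^\top\hat\theta_t+\gamma^{-1}\|x-\bar x\|^2_{\Sigma^{-1}}\le d/\gamma .
\]
By Young's inequality, $(x-\bar x)^\top\theta_t\le d/\gamma+\frac\gamma4\|\theta_t-\hat\theta_t\|_\Sigma^2$. Also $\E\|\theta_t-\hat\theta_t\|_\Sigma^2\le\E(X_t^\top(\theta_t-\hat\theta_t))^2=\E[L_t(\hat\theta_t)-L_t(\theta_t)]$. Summing over $t$ gives
\[
\E[\DReg_T]\le dT/\gamma+\gamma\mathcal R/4 .
\]
For the first claim, use the first algorithm with $\gamma=dT/Q$, and note that $d^2T/Q\le Q$. For the second, use the second algorithm with $\gamma=\sqrt{dT/\mathcal R}$, where $\mathcal R$ is evaluated at the budget $P$.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:conc}
Let $(Y_t)_{t\le n}$ be adapted to a filtration, and let $\E_t$ denote conditional expectation before step $t$. Each of the following holds with probability at least $1-e^{-\iota}$.
\begin{itemize}
\item[(a)] If $\lambda>0$ and $\E_te^{\lambda Y_t}\le1$ for all $t$, then every prefix sum of $Y_t$ is less than $\iota/\lambda$.
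\item[(b)] If $Y_t\in[0,1]$, then $\sum_tY_t<2\sum_t\E_tY_t+\iota$.
\item[(c)] If $Y_t\in[0,1]$, then $\sum_t\E_tY_t<2\sum_tY_t+2\iota$.
\item[(d)] If $Y_t$ is conditionally centered and $\sigma$-sub-Gaussian, then every prefix sum is at most $\sigma\sqrt{2n\iota}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Ville's inequality for the supermartingale $\exp(\lambda\sum_{s\le t}Y_s)$. For (b) and (c), apply (a) with $\lambda=1$ to $Y_t-2\E_tY_t$ and to $\frac12\E_tY_t-Y_t$, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. For (d), apply (a) to $Y_t-\lambda\sigma^2/2$ with $\lambda=\sigma^{-1}\sqrt{2\iota/n}$.
\end{proof}

\end{document}
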